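\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\prob}{\textsc{MinExposed}}
\newcommand{\Trim}{\textsc{Trim}}
\newcommand{\Spread}{\textsc{Spread}}
\newcommand{\Walk}{\textsc{Walk}}
\newcommand{\Alg}{\textsc{FlowWalk}}
\newcommand{\eps}{\varepsilon}

\title{Beating the Degree Bound for Contact Tracing and Isolation\\ when the Budget is Polynomial in the Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \prob{} problem, at most $B$ of the $n$ contacts of an infected set may be asked to quarantine, and the goal is to minimize the expected number of infections one step further out. Li et al.\ gave a $D$-approximation, where each person at risk meets at most $D$ of the contacts. For fixed $s\ge2$ and $\eps>0$, we give a polynomial-time $O(D^{1-1/s+\eps})$-approximation whenever $B\le D^s$. The same ratio holds for any fixed $s>1$ when $n-B\le D^{s-1}$. The algorithm is deterministic when transmissions and compliance are independent. A randomized version handles arbitrary correlations, provided they can be sampled and the relevant nonzero probabilities are at least inverse polynomial. For $D=n^\delta$ with $0<\delta<1/2$, the ratio is $O(n^{\delta(1-\delta)+\eps})$. This improves by a polynomial factor on both $D$ and the $O(n^{1/4+\eps})$ ratio known for the special case Minimum $k$-Union. Under the hypergraph Dense versus Random conjecture, our exponent is optimal for $s\le2$. Under the Small-Set Expansion Hypothesis, the factor $D$ cannot be improved for constant $D$ and unrestricted budgets.
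\end{abstract}

\section{Introduction}

A health authority that traces the contacts of known cases can usually isolate only some of them. The choice is difficult because contacts share neighbors: isolating one contact does little for a person who still meets several others. Li et al.~\cite{Li} formalized one round of this decision as \prob{}. Their main theorem is a $D$-approximation, where $D$ bounds the number of traced contacts that any one person at risk meets.

Their analysis rests on a union bound, which ignores shared neighbors and can lose the full factor $D$. A different guarantee is available when all probabilities equal $1$. The problem is then Minimum $k$-Union, which has an $O(n^{1/4+\eps})$-approximation for $n$ contacts~\cite{CDM}. Under the hypotheses stated in Section~\ref{sec:hard}, neither ratio can be substantially improved as a function of its own parameter. This leaves the question of whether one can beat the better of the two.

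\textbf{Our contributions.}
We beat both whenever $D=n^\delta$ for a constant $0<\delta<1/2$. Moreover, our guarantee depends on the budget $B$ rather than on $n$.

\begin{itemize}
\item We give a polynomial-time $O(D^{1-1/s+\eps})$-approximation for fixed $s$ and $\eps$, provided that $s\ge2$ and $B\le D^s$, or that $s>1$ and $n-B\le D^{s-1}$ (Theorem~\ref{thm:main} in Section~\ref{sec:alg}). It applies to the independent and sampling models of Section~\ref{sec:prelim}. For example, at $D=n^{1/4}$ both earlier ratios are about $n^{1/4}$, and ours is $O(n^{3/16+\eps})$. To our knowledge, the result is new even for Minimum $k$-Union.
\item We show that the exponent $1-1/s$ is optimal for $s\le2$, assuming the hypergraph Dense versus Random conjecture. Assuming the Small-Set Expansion Hypothesis, some condition relating the budget to $D$ is necessary (Section~\ref{sec:hard}).
\item For $s\ge2$, $B\le D^s$ and a fixed number of possibly overlapping demographic groups, we obtain the same ratio while meeting every group's quarantine budget exactly (Section~\ref{sec:fair}).
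\end{itemize}

\section{Related Work}

Li et al.~\cite{Li} prove that \prob{} is NP-hard and obtain the factor $D$ in two ways, by dependent rounding and by a greedy rule. Kangaslahti et al.~\cite{CAST} study a related treatment problem. They reduce it to Minimum $k$-Union by sampling and apply the $2\sqrt n$-approximation of Chlamt\'a\v{c} et al.~\cite{CDKKR}. We handle correlations by the same kind of sampling. Our reduction from $n$ to $2B$ candidates is a standard threshold rounding, as used for unbalanced cuts by Hayrapetyan et al.~\cite{HKPS}.

The closest work is the $O(n^{1/4+\eps})$-approximation for Minimum $k$-Union by Chlamt\'a\v{c}, Dinitz and Makarychev~\cite{CDM}, which builds on the log-density method of Bhaskara et al.~\cite{BCCFV}. The analysis in~\cite{CDM} leads to the exponent $\alpha(1-\alpha)$ for $k=n^{1-\alpha}$. This equals $1/4$ at $k=\sqrt n$, however small $D$ is. From these papers we take the plan of alternating neighborhood expansions (``backbone'' steps) with guesses of a vertex (``hair'' steps), and of pruning the optimum in the analysis. The use of least expanding sets, which our flow subroutine generalizes, comes from~\cite{CDKKR,CDM}. What we add is a fractional walk whose growth is governed by $D$, and a flow with two levels of capacities that performs a hair step and a backbone step together. Our main proof does not invoke the results of these papers.

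For $D=2$, Gandhi and Kortsarz~\cite{GK} showed that the factor $2$ is tight under the Small-Set Expansion Hypothesis~\cite{RS}. Theorem~\ref{thm:sse} extends this to every constant $D$. Theorem~\ref{thm:dvr} is the lower-bound calculation of~\cite{CDM} with different parameters.

\section{Preliminaries}\label{sec:prelim}

We follow the notation of~\cite{Li}. In the contact graph, $I$ is the infected set, and $V_1$ and $V_2$ are the sets of nodes at distance one and two from $I$. Let $n=|V_1|$. Let $D\ge2$ be an integer such that every node of $V_2$ has at most $D$ neighbors in $V_1$.

For $u\in V_1$, let $C_u$ indicate that $u$ complies if asked to quarantine. For $v\in V_2$, let $T_{uv}$ indicate that $u$ is infected and, unless isolated, transmits to $v$; it is $0$ if $u$ and $v$ are not adjacent. Their means are $\mathbb E[C_u]=c_u$ and $\mathbb E[T_{uv}]=p_uq_{uv}$. If the set $Q\subseteq V_1$ is asked to quarantine, then $v$ is infected exactly when some $u$ has $T_{uv}=1$ and either $u\notin Q$ or $C_u=0$.

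\textbf{The \prob{} Problem:} Given an integer budget $0\le B\le n$, find $Q\subseteq V_1$ with $|Q|\le B$ that minimizes $F(Q)$, the expected number of infected nodes in $V_2$.

When all probabilities are $1$, the task is to leave $k=n-B$ nodes unquarantined so that they have as few neighbors in $V_2$ as possible. This is Minimum $k$-Union with each element in at most $D$ sets. Every such instance arises by joining one infected node to all of $V_1$.

We consider two descriptions of the randomness.
\begin{itemize}
\item In the \emph{independent model}, the means are given. For each $v$, the variables $T_{uv}$ and $C_u$, $u\in V_1$, are mutually independent.
\item In the \emph{sampling model}, the joint distribution is arbitrary and we can draw samples from it. We are given $\pi>0$ such that each $\Pr[T_{uv}C_u=1]$ is either $0$ or at least $\pi$. Running times may depend polynomially on $1/\pi$.
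\end{itemize}

Both models reduce to one deterministic objective. For a vector $h$, write $h(X)=\sum_{u\in X}h_u$. A \emph{coverage instance of degree $D$} consists of finite sets $U,W$ and rationals $a_{uv}\in[0,1]$ for $u\in U$, $v\in W$, such that $a_v(U)\le D$ for all $v$. Here $a_v(X)=\sum_{u\in X}a_{uv}$. The cost of $X\subseteq U$ is
\[
f(X)=\sum_{v\in W}\min\{1,a_v(X)\}.
\]
This function is monotone and subadditive, and for every $Z\subseteq W$,
\begin{equation}\label{eq:buy}
f(X)\le |Z|+\sum_{u\in X}\sum_{v\notin Z}a_{uv}.
\end{equation}

\begin{lemma}\label{lem:reduce}
In polynomial time we can construct a coverage instance of degree $D$ with $U=V_1$ such that, for some $c_0\ge0$ and $N\ge1$,
\[
\tfrac14\bigl(c_0+f(S)/N\bigr)\le F(V_1\setminus S)\le 2\bigl(c_0+f(S)/N\bigr)\qquad\text{for all }S\subseteq V_1 .
\]
The construction is deterministic in the independent model. In the sampling model it succeeds with probability at least $1-2^{-n}$.
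\end{lemma}

\begin{proof}
In the independent model, take $W=V_2$, $N=1$ and $a_{uv}=c_up_uq_{uv}$. Put $e_v=\sum_u(1-c_u)p_uq_{uv}$ and $c_0=\sum_v\min\{1,e_v\}$. The infection of $v$ is a union of independent events whose probabilities sum to $e_v+a_v(S)$. Its probability is therefore between $1-1/e$ and $1$ times $\min\{1,e_v+a_v(S)\}$. That quantity is between $1/2$ and $1$ times $\min\{1,e_v\}+\min\{1,a_v(S)\}$. Summing over $v$ proves the claim.

In the sampling model, put
\[
c_0=\sum_v\Pr[\exists u:T_{uv}(1-C_u)=1],\qquad G(S)=\sum_v\Pr[\exists u\in S:T_{uv}C_u=1].
\]
Node $v$ is infected exactly when one of its two events occurs. Hence $\frac12(c_0+G(S))\le F(V_1\setminus S)\le c_0+G(S)$. Draw $N=\lceil24n|V_2|/\pi\rceil$ samples, let $W=V_2\times\{1,\dots,N\}$, and let $a_{u,(v,i)}$ be the value of $T_{uv}C_u$ in sample $i$. Then $f(S)$ is a sum of $N$ independent variables in $[0,|V_2|]$, each of mean $G(S)$. If $G(S)=0$, then $f(S)=0$ almost surely. Otherwise $G(S)\ge\pi$, and by the Chernoff bound $f(S)/N$ lies in $[G(S)/2,2G(S)]$ except with probability $2e^{-3n}$. A union bound over the $2^n$ sets finishes the proof.
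\end{proof}

Thus, over any family of feasible sets, a $\gamma$-approximation for $f$ is an $8\gamma$-approximation for $F$.

\section{\prob{} is Conditionally Hard to Approximate}\label{sec:hard}

We first show what kind of improvement is possible. In this section all probabilities are $1$.

The expansion of a vertex set $S$ in a $d$-regular graph is the number of edges leaving $S$, divided by $d|S|$. The \emph{Small-Set Expansion Hypothesis}~\cite{RS} states that for every $\eta>0$ there is $\delta>0$ for which the following cases are NP-hard to distinguish in a regular $n$-vertex graph: some set of size $k=\delta n$ has expansion at most $\eta$, or every set of that size has expansion at least $1-\eta$.

\begin{theorem}\label{thm:sse}
Assume the Small-Set Expansion Hypothesis. For all fixed $D\ge2$ and $\eps>0$, it is NP-hard to approximate \prob{} within $D-\eps$.
\end{theorem}

\begin{proof}
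Let $V_1$ be the vertex set of the given $d$-regular graph, and let $B=n-k$. We may assume $k\ge2$. For every vertex $u$ and every sequence $u_1,\dots,u_D$ of its neighbors, create a node of $V_2$ adjacent to $u_1,\dots,u_D$. For a $k$-set $S$, let $x_u$ be the fraction of neighbors of $u$ that lie in $S$. Then $\sum_ux_u=k$, and
\[
d^{-D}F(V_1\setminus S)=\sum_u\bigl(1-(1-x_u)^D\bigr).
\]
If $S$ has expansion at most $\eta$, this sum is at most $k+D\sum_{u\notin S}x_u\le(1+D\eta)k$.

Suppose instead that all $k$-sets have expansion at least $1-\eta$. Let $T$ consist of $k$ vertices with the largest $x_u$. A random $k$-subset of $S\cup T$ contains any given edge inside $S\cup T$ with probability at least $1/6$. It follows that $\sum_{u\in T}x_u\le6\eta k$. Hence $x_u\le6\eta$ outside $T$, and $\sum_ux_u^2\le12\eta k$. The displayed sum is then at least $Dk-\binom D2\sum_ux_u^2\ge(D-6D^2\eta)k$. Taking $\eta$ small proves the theorem.
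\end{proof}

The \emph{hypergraph Dense versus Random conjecture}~\cite[Conjecture~1.5]{CDM} concerns constants $r$ and $0<\beta<\alpha<r-1$, and a size $m$ with $m^{1+\beta}\le N^{(1+\alpha)/2}$. It states that no polynomial-time algorithm distinguishes, with high probability, two kinds of $r$-uniform hypergraphs on $N$ vertices. In the random case, each hyperedge is present independently with probability $N^{\alpha-r+1}$. In the dense case, the hypergraph is adversarial and its densest $m$-vertex subhypergraph has average degree $m^\beta$.

\begin{theorem}\label{thm:dvr}
Assume this conjecture, and fix $1<s\le2$ and $\eps>0$. There is no polynomial-time $O(D^{1-1/s-\eps})$-approximation for \prob{} on instances with $n-B\le D^{s-1}$. For $s=2$, this holds even if also $B\le D^2$.
\end{theorem}

\begin{proof}
Let $\alpha=1/(s-1)\ge1$. Choose $\beta<\alpha$ close to $\alpha$, a small $\zeta>0$, and an integer $r\ge(1+\alpha)/\zeta$. Set
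\[
D=\lceil N^\alpha\rceil,\qquad m=\lfloor N^{1/(1+\beta)}\rfloor,\qquad k=\lfloor m^{1+\beta}/r\rfloor=\Theta(N).
\]
The conjecture applies because $m^{1+\beta}\le N\le N^{(1+\alpha)/2}$. With high probability, a random hypergraph has maximum degree at most $D$ and at least $k$ hyperedges, so we answer ``dense'' if either property fails. Otherwise let $V_1$ be the hyperedges, let $V_2$ be the vertices they cover, and let $B=n-k$. Then $n-B\le N\le D^{s-1}$, and $B\le ND\le D^2$.

In the dense case the optimum is at most $m$. In the random case, a fixed set of at most $N^{1-\zeta}$ vertices contains at most $N^{1+\alpha-r\zeta}\le1$ hyperedges in expectation. It therefore contains $k$ of them with probability at most $1/k!$. Since $2^N/k!\to0$, the optimum exceeds $N^{1-\zeta}$ with high probability. The gap is at least $N^{1-\zeta-1/(1+\beta)}$. As $\zeta\to0$ and $\beta\to\alpha$, its exponent with respect to $D$ tends to $1/(1+\alpha)=1-1/s$.
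\end{proof}

\section{An Approximation Algorithm for \prob{}}\label{sec:alg}

By Lemma~\ref{lem:reduce}, it suffices to minimize $f$ over sets of at least $n-B$ nodes, which will be the nodes left out of quarantine. Let $f^*$ denote this minimum. We use three subroutines. \Trim{} reduces the number of candidates to $2B$. \Spread{} either finds a set of low cost per node or distributes nodes evenly over their neighbors. \Walk{} calls \Spread{} repeatedly, in such a way that the second outcome cannot always occur.

\subsection{\Trim{}}

\Trim{} solves the following linear program in nonnegative variables, where $x_u\le1$ represents quarantining $u$:
\begin{align*}
\min\ &\textstyle\sum_{v\in W}\bigl(y_v+\sum_{u\in V_1}a_{uv}r_{uv}\bigr)\\
\text{s.t. }&y_v+r_{uv}\ge1-x_u\quad\text{for }u\in V_1,\ v\in W,\qquad \textstyle\sum_{u\in V_1}x_u\le B.
\end{align*}
It returns $U=\{u:x_u>1/2\}$, $S_0=V_1\setminus U$ and $k=\max\{0,|U|-B\}$.

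\begin{lemma}\label{lem:trim}
We have $|U|\le2B$, $k\le n-B$ and $f(S_0)\le2f^*$. Moreover, some $k$-subset of $U$ has cost at most $f^*$.
\end{lemma}

\begin{proof}
The first two bounds are immediate. Let $S^*$ attain $f^*$. It omits at most $B$ nodes, so $|S^*\cap U|\ge k$, which gives the last claim.

The LP has value at most $f^*$. Indeed, let $x$ be the indicator of $V_1\setminus S^*$. Take $y_v=1$ and $r_{uv}=0$ if $a_v(S^*)\ge1$, and take $y_v=0$ and $r_{uv}=1-x_u$ otherwise.

In the optimal LP solution, the term of $v$ is at least $1/2$ if $y_v\ge1/2$. Otherwise it is at least $y_v+(1/2-y_v)a_v(S_0)$. In both cases it is at least $\frac12\min\{1,a_v(S_0)\}$, so $f(S_0)\le2f^*$.
\end{proof}

\subsection{\Spread{}}

Fix a coverage instance, an integer $k\ge1$ and a rational $\lambda>0$. Call $X\subseteq U$ \emph{cheap} if $1\le|X|\le k$ and $f(X)\le8\lambda|X|$. The input to \Spread{} is a matrix $H$ whose columns are fractional subsets of $U$. Each entry must be distributed over the neighbors of its node. There is one limit on the load of a neighbor from each column, and another on its total load.

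\begin{lemma}\label{lem:spread}
Let $\Lambda>0$, and let $H\in[0,1]^{U\times J}$ have row sums at most $\Lambda$, column sums at most $k$, and total sum at most $k\Lambda$. A polynomial-time procedure $\Spread(H,\Lambda)$ returns either a cheap set or numbers $z_{ujv}$ satisfying:
\begin{description}
\item[(P1)] $0\le z_{ujv}\le H_{uj}a_{uv}$, and $\sum_vz_{ujv}=\lambda H_{uj}$ for all $u,j$;
\item[(P2)] $\sum_uz_{ujv}\le1$ for all $j,v$;
\item[(P3)] $\sum_{u,j}z_{ujv}\le\Lambda$ for all $v$.
\end{description}
\end{lemma}

\begin{proof}
Build a network with a node $(u,j)$ whenever $H_{uj}>0$, a node $(j,v)$ for each $j\in J$ and $v\in W$, and a node for each $v\in W$. Its arcs and capacities are
\[
\text{source}\xrightarrow{\ \lambda H_{uj}\ }(u,j)\xrightarrow{\ H_{uj}a_{uv}\ }(j,v)\xrightarrow{\ 1\ }v\xrightarrow{\ \Lambda\ }\text{sink}.
\]
Compute a maximum flow. If it saturates all source arcs, the flows on the arcs $(u,j)\to(j,v)$ satisfy (P1)--(P3).

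Otherwise, let $R$ be the set of nodes reachable from the source in the residual network. Define
\[
X_j=\{u:(u,j)\in R\},\quad P_j=\{v:(j,v)\in R\},\quad P=W\cap R,\quad \mu=\sum_j\sum_{u\in X_j}H_{uj}.
\]
The cut defined by $R$ has capacity less than $\lambda\sum_{u,j}H_{uj}$. Subtracting the contribution of the source arcs gives
\begin{equation}\label{eq:cut}
\Lambda|P|+\sum_j|P_j\setminus P|<\lambda\mu .
\end{equation}
In particular, $\mu>0$. For $u\in X_j$, every arc $(u,j)\to(j,v)$ with $v\notin P_j$ is saturated, and at most $\lambda H_{uj}$ units enter $(u,j)$. Hence
\begin{equation}\label{eq:residual}
\sum_{v\notin P_j}a_{uv}\le\lambda\qquad\text{for }u\in X_j.
\end{equation}

Start with $Y=\emptyset$, and repeat the following while $|Y|<\mu/(2\Lambda)$. Let $\mu_j=\sum_{u\in X_j\setminus Y}H_{uj}$. The rows indexed by $Y$ have total sum at most $\Lambda|Y|<\mu/2$, so $\sum_j\mu_j>\mu/2$. By~\eqref{eq:cut}, some $j$ has $|P_j\setminus P|<2\lambda\mu_j$. For this $j$ we have $1\le\lceil\mu_j\rceil\le\min\{k,|X_j\setminus Y|\}$. Add $\lceil\mu_j\rceil$ nodes of $X_j\setminus Y$ to $Y$.

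At the end, let $Z$ be the union of $P$ and the sets $P_j$ for the chosen indices $j$. By~\eqref{eq:cut}, $|P|<\lambda\mu/\Lambda\le2\lambda|Y|$. By the choice of the indices, $|Z\setminus P|\le2\lambda|Y|$. Now~\eqref{eq:buy} and~\eqref{eq:residual} give $f(Y)\le5\lambda|Y|$. Since $\mu\le k\Lambda$, we also have $1\le|Y|<3k/2$. If $|Y|\le k$, then $Y$ is cheap. Otherwise any $k$-subset of $Y$ costs at most $7.5\lambda k$ and is cheap.
\end{proof}

\subsection{\Walk{}}

Fix rationals $s>1$ and $0<\eps\le1$. \Walk{} receives a coverage instance of degree $D$, an integer $1\le k\le|U|$, and a cost estimate $\Omega>0$. We assume that
\begin{equation}\label{eq:range}
k\le D^{s-1},\qquad\text{or}\qquad s\ge2\ \text{ and }\ |U|\le D^s.
\end{equation}
We call $k\le D^{s-1}$ the \emph{small case} and $k>D^{s-1}$ the \emph{large case}. Set
\[
\sigma=\bigl\lceil D^{1-1/(s+\eps)}\bigr\rceil,\qquad \lambda=\frac{8\sigma\Omega}{k},\qquad m=\Bigl\lceil\frac2\eps\Bigr\rceil .
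\]

The algorithm maintains a vector $h\in[0,1]^U$ and an upper bound $\alpha$ on $h(U)$. An \emph{expansion} moves the mass of $h$ to $W$ and back. A \emph{transfer} moves it along a matrix $M$ and keeps only the part assigned to one guessed node of $W$. We will show that, if no cheap set appears, the mass on a subset of the optimum eventually exceeds $\alpha$, which is impossible.

To \emph{guess} means to try every possibility. \Walk{} stops as soon as any call to \Spread{} returns a cheap set, and it fails if none does. When $H$ has one column, we drop the index $j$.

\begin{algorithm}[h]
\caption{$\Walk(U,k,\Omega)$}
\begin{algorithmic}[1]
\IF{$k\le D^{s-1}$}
\STATE $\Delta\leftarrow1$, \ $b_{uv}\leftarrow0$, \ $M\leftarrow$ the $U\times U$ identity matrix $\mathrm{Id}$
\ELSE
\STATE $\Delta\leftarrow|U|/k$, \ $z\leftarrow\Spread(\mathrm{Id},\Delta)$, \ $b_{uv}\leftarrow z_{uuv}$, \ $M_{uj}\leftarrow\lambda^{-1}\sum_vb_{uv}b_{jv}$ for $u,j\in U$
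\ENDIF
\STATE guess $u_0\in U$; \ $h\leftarrow$ the indicator of $u_0$; \ $\alpha\leftarrow1$
\WHILE{fewer than $m$ transfers have been made}
\IF{$\alpha<k$}
\STATE \emph{Expansion:} $z\leftarrow\Spread(h,1)$, \ $y_v\leftarrow\sum_uz_{uv}$ for $v\in W$
\STATE $h_u\leftarrow\min\{1,\lambda^{-1}\sum_va_{uv}y_v\}$ for $u\in U$; \ $\alpha\leftarrow D\alpha$
\ELSE
\STATE \emph{Transfer:} $H_{uj}\leftarrow h_uM_{uj}$ for $u,j\in U$, \ $z\leftarrow\Spread(H,\alpha\Delta/k)$
\STATE guess $v\in W$; \ $h_j\leftarrow\sum_uz_{ujv}$ for $j\in U$; \ $\alpha\leftarrow\alpha\Delta/k$
\ENDIF
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:valid}
Throughout \Walk{}, we have $h\in[0,1]^U$, $h(U)\le\alpha$ and $1\le\alpha<kD$. Every call to \Spread{} meets the requirements of Lemma~\ref{lem:spread}. The running time is polynomial for fixed $s$ and $\eps$.
\end{lemma}

\begin{proof}
In the large case,~\eqref{eq:range} gives $1\le\Delta<D\le D^{s-1}<k$. The call in line~4 is valid, and it yields
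\[
0\le b_{uv}\le a_{uv},\qquad \sum_vb_{uv}=\lambda,\qquad \sum_ub_{uv}\le\Delta.
\]
So in both cases $1\le\Delta\le k$, and $M$ is symmetric with entries in $[0,1]$ and row sums at most $\Delta$.

The invariants hold initially. In an expansion, the call is valid because $h(U)\le\alpha<k$. By (P1), $y(W)=\lambda h(U)$. The new vector therefore has mass at most $\lambda^{-1}\sum_va_v(U)y_v\le D\alpha<kD$.

In a transfer, $H$ has row sums at most $\Delta\le\alpha\Delta/k$, column sums at most $\Delta\le k$, and total sum at most $\alpha\Delta$. Hence the call is valid. The new vector has entries at most $1$ by (P2), and mass at most $\alpha\Delta/k$ by (P3). Also $1\le\alpha\Delta/k\le\alpha$.

There are $|U||W|^m$ sequences of guesses, and at most $1+\log_2k$ consecutive expansions. A maximum flow can be chosen to have the common denominator of the capacities, so each step adds only polynomially many bits to the numbers involved.
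\end{proof}

Next we identify the part of the optimum on which mass accumulates. It is used only in the analysis.

\begin{lemma}\label{lem:core}
Suppose that some $k$-set $S^*\subseteq U$ has $f(S^*)\le\Omega$, and that \Walk{} reaches line~6. Then there are a nonempty $S\subseteq S^*$ and a set $A\subseteq W$ such that:
\begin{description}
\item[(C1)] $|A|\le\lambda k/(4\sigma)$;
\item[(C2)] $\sum_{v\notin A}a_{uv}\le\lambda/2$ for all $u\in S$;
\item[(C3)] $\sum_{u\in S}\min\{\lambda,\sum_va_{uv}y_v\}\ge2\sigma\,y(A)$ for all $y\in[0,1]^W$;
\item[(C4)] in the large case, $\sum_{j\in S}M_{uj}\ge\sigma$ for all $u\in S$.
\end{description}
\end{lemma}

\begin{proof}
Write $b_v(X)=\sum_{u\in X}b_{uv}$, and define
\[
g(X)=\sum_v\min\{2\sigma,a_v(X)\}+\sum_v\min\{2\sigma,b_v(X)\}.
\]
Since $b\le a$, we have $g(S^*)\le4\sigma f(S^*)\le\lambda k/2$. Let $S$ be an inclusion-minimal nonempty subset of $S^*$ with $g(S)\le\lambda|S|/2$. Every proper subset $X$ of $S$, including the empty set, has $g(X)\ge\lambda|X|/2$. Hence
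\begin{equation}\label{eq:marginal}
g(S)-g(S\setminus Y)\le\lambda|Y|/2\qquad\text{for all }Y\subseteq S.
\end{equation}
Each summand of $g$ is monotone, so~\eqref{eq:marginal} also bounds the decrease of any collection of summands.

Let $A=\{v:a_v(S)\ge2\sigma\}$. Then $2\sigma|A|\le g(S)\le\lambda k/2$, which is (C1). For $v\notin A$, deleting $u$ from $S$ lowers $\min\{2\sigma,a_v(S)\}$ by exactly $a_{uv}$. Thus~\eqref{eq:marginal} with $Y=\{u\}$ gives (C2).

In the same way, $A'=\{v:b_v(S)\ge2\sigma\}$ satisfies $\sum_{v\notin A'}b_{uv}\le\lambda/2$ for $u\in S$. In the large case $\sum_vb_{uv}=\lambda$, so
\[
\sum_{j\in S}M_{uj}=\frac1\lambda\sum_vb_{uv}b_v(S)\ge\frac{2\sigma}\lambda\sum_{v\in A'}b_{uv}\ge\sigma .
\]
This is (C4).

For (C3), let $Y=\{u\in S:\sum_va_{uv}y_v\ge\lambda\}$. By~\eqref{eq:marginal}, the nodes of $Y$ contribute
\[
\lambda|Y|\ge\sum_{v\in A}\max\{0,\,2\sigma-a_v(S\setminus Y)\}\ge\sum_{v\in A}y_v\bigl(2\sigma-a_v(S\setminus Y)\bigr)
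\]
to the left side. The other nodes contribute $\sum_vy_va_v(S\setminus Y)$. Adding the two contributions proves (C3).
\end{proof}

\begin{lemma}\label{lem:walk}
Assume~\eqref{eq:range}. If some $k$-subset of $U$ has cost at most $\Omega$, then \Walk{} returns a set $X$ with $1\le|X|\le k$ and $f(X)\le64\sigma\Omega|X|/k$.
\end{lemma}

\begin{proof}
The conclusion says that \Walk{} finds a cheap set. Suppose it does not. Take $S$ and $A$ from Lemma~\ref{lem:core}, and follow a branch with $u_0\in S$, so that initially $h(S)=1$. By (P1) and (C2), every call to \Spread{} satisfies
\begin{equation}\label{eq:half}
\sum_{v\in A}z_{ujv}\ge\lambda H_{uj}/2\qquad\text{for }u\in S\text{ and all }j.
\end{equation}

Consider an expansion. We have $y\in[0,1]^W$ by (P2), and $y(A)\ge\lambda h(S)/2$ by~\eqref{eq:half}. By (C3), the new vector has mass at least $2\sigma y(A)/\lambda\ge\sigma h(S)$ on $S$.

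Consider a transfer, and let $h^v$ be the vector obtained by guessing $v$. Put $r=1$ in the small case and $r=\sigma$ in the large case. Then $\sum_{j\in S}M_{uj}\ge r$ for all $u\in S$, so~\eqref{eq:half} gives
\[
\sum_{v\in A}h^v(S)\ge\sum_{u,j\in S}\sum_{v\in A}z_{ujv}\ge\frac\lambda2\sum_{u,j\in S}h_uM_{uj}\ge\frac{\lambda r}2\,h(S)>0.
\]
By (C1), some $v\in A$ has $h^v(S)\ge\sigma r\,h(S)/k$. We follow that guess.

Suppose the branch ends after $i$ expansions and $m$ transfers. At that point
\begin{equation}\label{eq:end}
\sigma^i\Bigl(\frac{\sigma r}{k}\Bigr)^m\le h(S)\le\alpha=D^i\Bigl(\frac\Delta k\Bigr)^m<D\Delta .
\end{equation}
The last inequality holds because the final step was a transfer, before which $\alpha<kD$.

In the small case, $\Delta=r=1$ and $k\le D^{s-1}$. So~\eqref{eq:end} gives $\sigma^{i+m}\le D^i$ and $i<1+m(s-1)$. Therefore
\[
\log_D\sigma\le1-\frac m{i+m}<1-\frac1{s+1/m}.
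\]

In the large case, $r=\sigma$ and $s\ge2$. Write $\Delta=D^{1-x}$ with $0<x\le1$. Then $k/\Delta=|U|/\Delta^2\le D^{s-2+2x}$. So~\eqref{eq:end} gives $\sigma^{i+2m}\le D^{i+m(1-x)}$ and $i<2+m(s-2+2x)$. Since $s\ge2$,
\[
i+2m<2+m(s+2x)\le m(1+x)(s+2/m).
\]
Therefore
\[
\log_D\sigma\le1-\frac{m(1+x)}{i+2m}<1-\frac1{s+2/m}.
\]
As $2/m\le\eps$, both cases contradict $\sigma\ge D^{1-1/(s+\eps)}$.
\end{proof}

\subsection{\Alg{}}

The full algorithm collects cheap sets until enough nodes have been left out of quarantine. It runs \Walk{} with degree bound $2D$, which absorbs the factor $2$ in Lemma~\ref{lem:trim}.

\begin{algorithm}[h]
\caption{\Alg{}}
\begin{algorithmic}[1]
\STATE Construct $f$ as in Lemma~\ref{lem:reduce}
\STATE Run \Trim{} to obtain $U,S_0,k$; if $k=0$, return $Q=U$
\STATE Let $\tau$ be the $k$th smallest of the values $f(\{u\})$, $u\in U$
\STATE If $\tau=0$, let $X$ consist of $k$ nodes of $U$ of cost $0$, and return $Q=U\setminus X$
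\FOR{$\Omega=\tau,2\tau,4\tau,\dots,2^{\lceil\log_2k\rceil}\tau$}
\STATE $X\leftarrow\emptyset$
\STATE While $|X|<k$, add $\Walk(U\setminus X,\,k-|X|,\,\Omega)$ to $X$; discard this $\Omega$ if a call fails
\ENDFOR
\STATE Return $Q=U\setminus X$ for the completed set $X$ of least cost
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Fix $s>1$ and $\eps>0$. Suppose that
\[
\text{(i) } s\ge2\text{ and }B\le D^s,\qquad\text{or}\qquad\text{(ii) } n-B\le D^{s-1}.
\]
Then \Alg{} is a polynomial-time $O(D^{1-1/s+\eps})$-approximation for \prob{}, where the hidden constant depends only on $s$ and $\eps$. It is deterministic in the independent model. In the sampling model, the guarantee holds with probability at least $1-2^{-n}$.
\end{theorem}

\begin{proof}
By increasing $s$ slightly and decreasing $\eps$, we may assume that both are rational and that $\eps\le1$. The running time follows from Lemma~\ref{lem:valid}. The output has size $|U|-k\le B$, and its complement in $V_1$ is $S_0\cup X$, with $X=\emptyset$ if $k=0$. If the algorithm stops in line~2 or~4, this complement costs at most $2f^*$.

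Otherwise, let $X^*$ be a $k$-subset of $U$ of least cost. Lemma~\ref{lem:trim} gives $f(X^*)\le f^*$. Monotonicity and subadditivity give $\tau\le f(X^*)\le k\tau$. Hence some iteration has $f(X^*)\le\Omega\le2f(X^*)$, and we consider that iteration.

Every call to \Walk{} satisfies~\eqref{eq:range} with $2D$ in place of $D$. Indeed, $|U|\le2B\le(2D)^s$ under (i), and $k\le n-B\le(2D)^{s-1}$ under (ii), and both sizes only decrease. When $k'=k-|X|$ nodes are still needed, $X^*\setminus X$ contains a $k'$-set of cost at most $\Omega$. By Lemma~\ref{lem:walk}, the call returns $d\le k'$ new nodes, with $d\ge1$, of cost at most
\[
64\sigma\Omega\,\frac d{k'}\le64\sigma\Omega\Bigl(\frac1{k'}+\dots+\frac1{k'-d+1}\Bigr).
\]
Summing over the calls and adding the cost of $S_0$, we obtain
\begin{equation}\label{eq:ratio}
f(S_0\cup X)\le\bigl(2+128\sigma(1+\ln k)\bigr)f^*=O(D^{1-1/s+\eps})\,f^*.
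\end{equation}
The last step uses $\sigma\le4D^{1-1/(s+\eps)}$, $k\le(2D)^s$ and $1/s-1/(s+\eps)<\eps$. Lemma~\ref{lem:reduce} transfers this bound to $F$ at the cost of a factor $8$.
\end{proof}

\begin{corollary}
Fix $0<\delta\le1/2$ and $\eps>0$. In either model, \prob{} has a polynomial-time $O(B^{\delta(1-\delta)+\eps})$-approximation when $D\le B^\delta$, and an $O(n^{\delta(1-\delta)+\eps})$-approximation when $D\le n^\delta$. In particular, the latter ratio holds for Minimum $k$-Union on $n$ sets, for every $k$, when each element lies in at most $n^\delta$ sets.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main}(i) with $s=1/\delta$ and degree bound $\lceil B^\delta\rceil$ or $\lceil n^\delta\rceil$, using $B\le n$.
\end{proof}

\textbf{Small probabilities.} The proof uses $D$ only through the bound $a_v(U)\le D$. In the independent model, Theorem~\ref{thm:main} therefore holds for any integer $D\ge2$ with $\sum_uc_up_uq_{uv}\le D$ for all $v$. This can be far below the maximum degree.

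\textbf{Large degrees.} In the sampling model all $a_{uv}$ are $0$ or $1$, so \Trim{} leaves a Minimum $k$-Union instance with at most $2B$ sets. Theorem~1.6 of~\cite{CDM} gives a polynomial-time $O(N^{1/4+\eps})$-approximation for instances with $N$ sets. Using it in place of \Walk{} gives the ratio $O(B^{1/4+\eps})$ for every $D$, which complements the corollary when $D>\sqrt B$.

\section{Extension to Fairness Constraints}\label{sec:fair}

Li et al.~\cite{Li} also consider demographic groups $\mathcal R_\ell$, $\ell\in L$, with integer budgets $B_\ell$, and require $|Q\cap\mathcal R_\ell|\le B_\ell$. When groups overlap, their rounding meets these budgets in expectation and up to an additive error. As in their work, we partition $V_1$ into \emph{classes} of nodes that belong to exactly the same groups. Let $\kappa\le2^{|L|}$ be the number of classes.

\begin{theorem}
Fix $s\ge2$ and $\eps>0$, and suppose $B\le D^s$. In either model, there is an $O(\kappa D^{1-1/s+\eps})$-approximation for \prob{} with group budgets that violates none of them. It runs in polynomial time if $\kappa$ is fixed, or if the groups partition $V_1$ and $\sum_\ell B_\ell=B$. In the sampling model, the ratio holds with probability at least $1-2^{-n}$.
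\end{theorem}

\begin{proof}
Construct $f$ once. Whether $Q$ is feasible depends only on how many nodes it takes from each class, and decreasing these counts preserves feasibility. Enumerate the at most $(n+1)^\kappa$ feasible vectors of counts. For each vector, run lines~2--9 of \Alg{} on every class, with that class's count as the budget, and take the union of the quarantine sets. Return the union whose complement has least cost.

Let $S^*$ minimize $f$ among the complements of feasible sets, and consider the counts of $V_1\setminus S^*$. Each count is at most $B\le D^s$. In each class, the restriction of $S^*$ is a feasible solution of cost at most $f(S^*)$. By~\eqref{eq:ratio} and subadditivity, the complement of the union costs $O(\kappa D^{1-1/s+\eps})f(S^*)$. Lemma~\ref{lem:reduce} gives the same bound for $F$.

If the groups partition $V_1$ and $\sum_\ell B_\ell=B$, the same argument applies to the single vector of budgets $\min\{B_\ell,|V_1\cap\mathcal R_\ell|\}$, so no enumeration is needed.
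\end{proof}

\section{Conclusions}

When the budget is polynomial in $D$, the approximation ratio for \prob{} can be lowered from $D$ to a smaller power of $D$. For $D=n^\delta$ with $0<\delta<1/2$, this also improves the best known ratio for Minimum $k$-Union. Our conditional lower bound matches the exponent $1-1/s$ only for $s\le2$, and we do not know whether that exponent is optimal for larger $s$. The contribution is theoretical: the exponent of the running time grows with $1/\eps$, and we have not tested the algorithm on contact networks.

\end{document}
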